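# Replacing Induction with a Potential: A Short Regret Proof for Adaptive Bin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret theorem of Henderson et al. (2022) for Adaptive Bin Sampling (ABS), a bandit algorithm that collects reward while keeping an unbiased population estimate. Existing proofs of such bounds carry two comparisons between true and predicted regret from epoch to epoch. We instead prove one deterministic inequality about three vectors, and the theorem follows from a telescoping sum. We also determine how the bound depends on the number of strata, which the original statement leaves implicit. The stated rate holds for any fixed number of strata, but not uniformly in that number. Our proof covers every range of parameters in which it is true.

## 1 Introduction

An agency that chooses audits with a learned model wants both to find misreporting and to measure how much of it there is. Henderson et al. (2022) formalize these two goals as an *optimize-and-estimate structured bandit* and propose ABS to meet them. Their main theorem, in their appendix on regret, concerns choosing $K$ of $N$ arms per round, $\zeta=K-1$ of them greedily. It states that, with probability at least $1-\delta$,

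$$
R(T)=O\Big(\log T+K\sqrt{(N-\zeta+D)\,T\log(|\mathcal F|T/\delta)}\Big), \tag{1}
$$

where $\mathcal F$ is the model class and $D$ controls the width of the sampling strata. We keep their algorithm and parameters, and make three contributions.

First, we simplify the proof. We attach to each model a single number, its *potential*, which measures how far its error on a batch can exceed half the regret of that batch. The regret of an epoch is paid for by the drop in potential from the current model to the next. No regret or concentration theorem is imported.

Second, we make explicit the role of the number of strata $H$. We prove (1) for every fixed $H$, and uniformly for $H=O(K)$. For unrestricted $H$, (1) is false. The correct bound has $K+\eta$ in place of $K$, for an explicit $\eta\le H$, and Appendix A shows that this term is necessary.

Third, Appendix B applies the same proof to several exploratory arms, a case Henderson et al. leave open, and to a small modification of ABS that satisfies (1) for all $H$.

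## 2 Background

**Related Work.** The form of ABS studied here is a stratified version of inverse gap weighting (IGW), which is due to Abe and Long (1999). Simchi-Levi and Xu (2022) analyze IGW with offline regression by adapting an induction of Agarwal et al. (2014). The hypothesis is that, for every policy, true and predicted regret are each at most twice the other plus a prescribed threshold. Both inequalities need a base case and an inductive step. Sen et al. (2021) extend this induction to batches, Henderson et al. (2022) adapt their version, and it remains in use (Attias et al. 2026, Lemma 19).

Closest to our work is that of Qin and Zhang (2026). They argue one context at a time, from a low-regret property and a coverage property of the sampler, and so do we. Their central lemma (Lemma 5) still establishes both comparisons across all epochs, up to a context-dependent threshold. In our proof both comparisons hold for *every* prediction vector, directly from the definition of the potential. There is no threshold to find and verify, and only one inequality links consecutive models.

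Our other ingredients are known. A per-round inequality proved by AM–GM is the basis of the online analysis of Foster and Rakhlin (2020). Theirs charges the error of the current model, while ours charges that of the next model, which is what offline regression controls. Inequality (4) below is the batch comparison used by Sen et al. (2021). Lemma 2 is the standard least-squares argument (see Agarwal et al. 2012), which we prove in full. Subtracting a penalty inside a maximum is familiar from offset complexities (Liang, Rakhlin, and Sridharan 2015).

**Problem Formulation.** A *batch* is a set of $K$ arms from $[N]$. For a vector $f\in\mathbb R^N$ and a batch $A$, write

$$
f(A)=\sum_{a\in A}f(a),\qquad V(f)=\max_{|A|=K}f(A),\qquad \Delta_f(A)=V(f)-f(A).
$$

We use the first notation for other sets of arms as well.

In rounds $t=1,\dots,T$, pairs $(x_t,r_t)$ are drawn i.i.d., with $r_t\in[0,1]^N$. The coordinates of $r_t$ may be dependent. The agent sees the context $x_t$, selects a batch $A_t$, and observes $r_t(a)$ for $a\in A_t$. Let $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, and let $\mathcal H_{t-1}$ be the history before round $t$. The regret is

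$$
R(T)=\sum_{t=1}^T\mathbb E\big[\Delta_{f^*(x_t,\cdot)}(A_t)\mid\mathcal H_{t-1}\big].
$$

The agent knows a finite class $\mathcal F$ of $[0,1]$-valued functions of $(x,a)$. We write $\mathbb E_x$ for the average over a fresh context, with all data held fixed.

## 3 Methods

**ABS Sampling.** Fix $D\ge0$, $\delta\in(0,1)$ and $c>0$, and set

$$
\zeta=K-1,\qquad M=N-\zeta,\qquad B=M+D,\qquad L=\log(|\mathcal F|T^3/\delta).
$$

Rounds 1 and 2 are a warm start, played arbitrarily. Epoch $\tau\ge2$ consists of the $n_\tau=2^{\tau-1}$ rounds $2^{\tau-1}<t\le2^\tau$, cut off at $T$. It uses the scale

$$
\gamma_\tau=c\sqrt{Bn_\tau/L}.
$$

Henderson et al. take $c=1/(32\sqrt{162})$.

> **Algorithm 1 (ABS).** At the start of epoch $\tau$, let $f_\tau\in\mathcal F$ minimize the squared error on all rewards observed so far. In each round of the epoch, with $f=f_\tau(x_t,\cdot)$ and $\gamma=\gamma_\tau$:
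>
> 1. Let $G$ be the $\zeta$ arms with the largest predictions, and let $\theta=\max_{a\notin G}f(a)$.
> 2. For $a\notin G$, set $u(a)=\theta-f(a)$ and $g(a)=1/(M+\gamma u(a))$.
> 3. Split these $M$ arms into $H$ strata of size $N_S=M/H$, so that predictions within a stratum differ by at most $D/\gamma$.
> 4. Draw a stratum with probability proportional to its mean of $g$, and draw an arm uniformly from it. Play this arm together with $G$.

As in the original theorem, the existence of the strata in step 3 is a hypothesis. Ties and strata are chosen by a fixed rule. As in the original proof, gaps are measured from the best arm outside $G$.

Let $\lambda(a)$ be the mean of $g$ over the stratum of $a$, and let $W=\sum_{a\notin G}g(a)\le1$. The played batch $\widehat A$ contains $a$ with probability

$$
q(a)=1\quad(a\in G),\qquad q(a)=\lambda(a)/W\quad(a\notin G).
$$

These probabilities are known and positive. So for any weights $w_a$, the Horvitz–Thompson (1952) estimate $\sum_{a\in\widehat A}w_ar_t(a)/q(a)$ is unbiased for $\sum_a w_ar_t(a)$.

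The regret proof needs only two facts about the sampler. Define

$$
\eta=\min\{H,\ M^2/B\}.
$$

**Lemma 1 (ABS Coverage and Cost).** *For every batch $A$,*

$$
\sum_{a\in A}\frac1{q(a)}\le KB+\gamma\Delta_f(A). \tag{2}
$$

*Moreover,*

$$
\mathbb E\,\Delta_f(\widehat A)\le(\eta+1)B/\gamma. \tag{3}
$$

*Proof.* Let $a\notin G$. Every $b$ in the stratum of $a$ has $g(b)\ge1/(B+\gamma u(a))$, so $1/q(a)\le1/\lambda(a)\le B+\gamma u(a)$. For $a\in G$ we have $1/q(a)=1\le B$. Since $V(f)=f(G)+\theta$,

$$
\Delta_f(A)=\sum_{a\in G\setminus A}(f(a)-\theta)+u(A\setminus G)\ \ge\ u(A\setminus G). \tag{4}
$$

This proves (2).

The exploratory arm $a$ can be generated by drawing $b\notin G$ with probability $g(b)/W$, and then drawing $a$ uniformly from the stratum of $b$. As $g(b)u(b)\le1/\gamma$,

$$
\mathbb E\,\Delta_f(\widehat A)=\mathbb E\,u(a)\le\mathbb E\,u(b)+D/\gamma\le(M/W+D)/\gamma .
$$

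The best arm outside $G$ has $g=1/M$, and all $N_S$ arms of its stratum have $g\ge1/B$. Hence $W\ge\max\{1/M,N_S/B\}=M/(\eta B)$, which gives (3). ∎

## 4 Results

**Assumption 1 (Realizability).** $f^*\in\mathcal F$.

**Theorem 1.** *Under Assumption 1, for any $c>0$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
R(T)\le18K+\Big(\frac{8(K+\eta+1)}{c}+2048\,cK\Big)\sqrt{BTL}.
$$

Since $B=N-\zeta+D$ and $L\le3\log(|\mathcal F|T/\delta)$, this gives (1), without its $\log T$ term, whenever $\eta=O(K)$. In particular, it does so when $H$ is fixed or $H=O(K)$.

**Least squares is accurate where ABS has already sampled.** Let $q_t(x,a)$ be the probability, given $\mathcal H_{t-1}$ and $x_t=x$, that $a\in A_t$. For $f\in\mathcal F$, put

$$
\mu_t(f)=\frac1K\,\mathbb E_x\sum_aq_t(x,a)\big(f(x,a)-f^*(x,a)\big)^2 .
$$

**Lemma 2 (Least Squares).** *With probability at least $1-\delta$, for all $n\le T$, every least-squares fit $\hat f$ to the first $n$ rounds satisfies $\sum_{t\le n}\mu_t(\hat f)\le16L$.*

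*Proof.* Fix $f\in\mathcal F$. Suppressing the arguments $x_t$ and $a$, let

$$
Y_t=\frac1K\sum_{a\in A_t}\big[(f-r_t)^2-(f^*-r_t)^2\big]=\frac1K\sum_{a\in A_t}(f-f^*)(f+f^*-2r_t).
$$

Then $|Y_t|\le1$. Given $\mathcal H_{t-1}$, the mean of $Y_t$ is $\mu_t=\mu_t(f)$, and by Jensen's inequality its second moment is at most $4\mu_t$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E[e^{-Y_t/8}\mid\mathcal H_{t-1}]\le1-\mu_t/8+\mu_t/16\le e^{-\mu_t/16}.
$$

Thus $\mathbb E\exp\big(\sum_{t\le n}(\mu_t-2Y_t)/16\big)\le1$. By Markov's inequality and a union bound, except with probability $|\mathcal F|Te^{-L}\le\delta$,

$$
\sum_{t\le n}\mu_t\le2\sum_{t\le n}Y_t+16L\qquad\text{for all }f\in\mathcal F\text{ and }n\le T.
$$

For a least-squares fit, $\sum_{t\le n}Y_t\le0$, because $f^*\in\mathcal F$. ∎

**The drop in potential pays for regret.** Fix a context, so that $f^*$ is a vector in $[0,1]^N$, and write $\Delta=\Delta_{f^*}$. The *potential* of a vector $f\in[0,1]^N$ is

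$$
\Phi(f)=\max_{|A|=K}\Big\{2\sum_{a\in A}|f(a)-f^*(a)|-\Delta(A)\Big\}\ \in[0,2K].
$$

A model with small potential may still be very wrong, but only about batches that are far from optimal.

**Lemma 3 (One Step).** *Let $f,f'\in[0,1]^N$ be arbitrary. Let ABS draw $\widehat A$ using $f$ and $\gamma$, and put $\varepsilon=\sum_aq(a)(f'(a)-f^*(a))^2$. Then*

$$
\mathbb E\,\Delta(\widehat A)\le4\Phi(f)-8\Phi(f')+2(K+\eta+1)B/\gamma+32\gamma\varepsilon .
$$

*Proof.* By definition, $|f(A)-f^*(A)|\le\frac12\Phi(f)+\frac12\Delta(A)$ for every batch $A$. Since $f^*(A)=V(f^*)-\Delta(A)$, every batch has $f(A)\le V(f^*)+\frac12\Phi(f)$, and an optimal batch has $f(A)\ge V(f^*)-\frac12\Phi(f)$. So $|V(f)-V(f^*)|\le\frac12\Phi(f)$, and the triangle inequality gives

$$
|\Delta_f(A)-\Delta(A)|\le\Phi(f)+\tfrac12\Delta(A). \tag{5}
$$

In particular $\Delta\le2\Delta_f+2\Phi(f)$, so by (3),

$$
\mathbb E\,\Delta(\widehat A)\le2\Phi(f)+2(\eta+1)B/\gamma. \tag{6}
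$$

Next, apply $2|z|\le4\gamma q(a)z^2+1/(4\gamma q(a))$ to each arm of a batch $A$. By (2) and then (5),

$$
2\sum_{a\in A}|f'(a)-f^*(a)|\le4\gamma\varepsilon+\frac{KB}{4\gamma}+\frac{\Delta_f(A)}4\le4\gamma\varepsilon+\frac{KB}{4\gamma}+\frac{\Phi(f)}4+\Delta(A).
$$

Subtracting $\Delta(A)$ and maximizing over $A$ yields

$$
\Phi(f')\le\frac{\Phi(f)}4+\frac{KB}{4\gamma}+4\gamma\varepsilon. \tag{7}
$$

Add eight times (7) to (6). ∎

**Proof of Theorem 1.** The warm start costs at most $2K$, so assume $T\ge3$. Work on the event of Lemma 2. Let $m$ be the last epoch and define $f_{m+1}=f^*$.

For $2\le\tau\le m$, apply Lemma 3 at each context $x$ with $f=f_\tau(x,\cdot)$ and $f'=f_{\tau+1}(x,\cdot)$. That lemma is deterministic, so it does not matter that $f_{\tau+1}$ depends on the data of epoch $\tau$. Its error term satisfies $n_\tau\mathbb E_x\varepsilon\le16KL$. For $\tau<m$ this is Lemma 2 with $n=2^\tau$, keeping only the rounds of epoch $\tau$. For $\tau=m$ we have $\varepsilon=0$.

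Write $\Phi_\tau=\mathbb E_x\Phi(f_\tau(x,\cdot))$. Average over $x$, multiply by $n_\tau$, and use $n_{\tau+1}=2n_\tau$. The regret of epoch $\tau$ is then at most

$$
4\big(n_\tau\Phi_\tau-n_{\tau+1}\Phi_{\tau+1}\big)+\frac{2(K+\eta+1)Bn_\tau}{\gamma_\tau}+512KL\gamma_\tau .
$$

Summed over $\tau$, the first term telescopes to $4n_2\Phi_2\le16K$. The other two terms together equal

$$
\Big(\frac{2(K+\eta+1)}c+512\,cK\Big)\sqrt{BLn_\tau}.
$$

Finally, $n_m\le T$ gives $\sum_{\tau=2}^m\sqrt{n_\tau}\le\sqrt T/(1-2^{-1/2})\le4\sqrt T$. ∎

## 5 Discussion

Inequality (7) explains why ABS learns. Each refit divides the potential by four, up to estimation and exploration terms, while the epochs only double in length. The initial potential is at most $2K$ for any model, so there is no base case to check and no condition on the warm start. Nor must $c$ be small enough to close an induction. Concentration enters once, in Lemma 2, and the sampler enters only through Lemma 1.

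The result keeps the modeling assumptions of the original theorem: i.i.d. contexts, a finite realizable class, and equal strata whose widths shrink over time. It says nothing about drifting populations or about the variance of the population estimate.

## References

Abe, N., and Long, P. M. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Agarwal, A.; Dudík, M.; Kale, S.; Langford, J.; and Schapire, R. 2012. Contextual bandit learning with predictable rewards. *AISTATS*.

Agarwal, A.; Hsu, D.; Kale, S.; Langford, J.; Li, L.; and Schapire, R. 2014. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.

Attias, I.; Levy, O.; Ryabchenko, A.; Mansour, Y.; and Stemmer, U. 2026. Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888.

Foster, D. J., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

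Henderson, P.; Chugg, B.; Anderson, B.; Altenburger, K.; Turk, A.; Guyton, J.; Goldin, J.; and Ho, D. E. 2022. Integrating reward maximization and population estimation: Sequential decision-making for Internal Revenue Service audit selection. arXiv:2204.11910.

Horvitz, D. G., and Thompson, D. J. 1952. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47.

Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Qin, H., and Zhang, C. 2026. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.

Sen, R.; Rakhlin, A.; Ying, L.; Kidambi, R.; Foster, D.; Hill, D.; and Dhillon, I. 2021. Top-$k$ eXtreme contextual bandits with arm hierarchy. arXiv:2102.07800.

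Simchi-Levi, D., and Xu, Y. 2022. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*. arXiv:2003.12699.

## Appendix A: Dependence on the Number of Strata

The last step of the original proof bounds the predicted cost of exploration in one round by a constant. It then counts that constant once per epoch rather than once per round. Inequality (3) repairs this step, at the price of the term $\eta$. No analysis of Algorithm 1 can avoid that term.

**Proposition 1.** *Fix $N,K,D,\delta,c$ and a divisor $H\ge2$ of $M$. For all large $T$ there is an instance with $|\mathcal F|=1$, satisfying all our hypotheses, on which*

$$
R(T)\ge\frac{\eta}{24c}\sqrt{BTL}.
$$

*Proof.* Let $\Gamma=c\sqrt{BT/L}$, which bounds every $\gamma_\tau$ used. Take $T\ge4$ so large that $\Gamma>\max\{M^2,D\}$, and put $d=D/\Gamma<1$.

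Use one context, $\mathcal F=\{f^*\}$, and deterministic rewards. Give $K$ arms reward $1$, another $N_S-1$ arms reward $1-d$, and the remaining $M-N_S$ arms reward $0$. The $N_S$ arms outside $G$ with positive reward form one stratum, of width at most $d\le D/\gamma_\tau$. The zero arms form the other strata.

After the warm start, a round incurs regret $1$ whenever a zero arm is drawn. This has probability $Z/W$, where

$$
Z=\frac{M-N_S}{M+\gamma},\qquad W=\frac1M+\frac{N_S-1}{M+\gamma d}+Z .
$$

Since $d<1$, the ratio $W/Z$ increases with $\gamma$, so it suffices to bound $Z/W$ from below at $\gamma=\Gamma$. There $M/(4\Gamma)\le Z\le1/M$, and so $W\le2/M+N_S/B\le3M/(\eta B)$. Hence

$$
R(T)\ge(T-2)\frac{\eta B}{12\Gamma}\ge\frac{\eta}{24c}\sqrt{BTL}.\qquad∎
$$

For $H=1$ we have $\eta\le1$. Theorem 1 and Proposition 1 therefore show that (1) holds with a single constant over a family of parameters $(N,K,H,D)$ if and only if $\eta=O(K)$ on that family. For example, with $K=1$, $D=0$ and $H=N$, the regret can exceed (1) by a factor of order $N$.

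## Appendix B: Variants of ABS

For each variant below, only Lemma 1 needs to be checked again.

**A different normalization removes $\eta$.** Draw each stratum $S$ with probability $g(S)$, and give the leftover probability $1-W$ to the stratum of the best arm outside $G$. The inclusion probabilities are still known, so the population estimate remains unbiased. They satisfy $q(a)\ge\lambda(a)$, so (2) holds.

In the proof of (3), the arm $b$ is now drawn with probability $g(b)$, with the leftover on an arm that has $u=0$. Thus $\mathbb E\,u(b)\le M/\gamma$, and (3) holds with $\eta$ replaced by $0$. So does Theorem 1, which gives (1) uniformly in $H$.

For $H=M$ and $D=0$, this is the sampler of Sen et al. (2021) with one exploratory arm. We therefore also recover their realizable bound in the case where all selected rewards are observed.

**Several exploratory arms.** Let $\zeta=K-j$ with $1\le j\le N_S$, keeping $M=N-\zeta$. The condition $j\le N_S$ is the constraint on stratum size in the original definition of ABS. The algorithm draws $j$ strata independently and samples uniformly without replacement within each. Hence $q(a)=j\lambda(a)/W$ for $a\notin G$.

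The stratum of the best arm outside $G$ has at least $j$ arms, so

$$
f(G)+j\theta-jD/\gamma\le V(f)\le f(G)+j\theta .
$$

As in (4), $f(G)+j\theta-f(A)\ge u(A\setminus G)$, with equality when $G\subseteq A$. Since $1/q(a)\le B+\gamma u(a)/j$ for $a\notin G$,

$$
\sum_{a\in A}\frac1{q(a)}\le KB+\frac\gamma j\Big(\Delta_f(A)+\frac{jD}\gamma\Big)\le2KB+\gamma\Delta_f(A).
$$

The computation in the proof of (3) also gives

$$
\mathbb E\,\Delta_f(\widehat A)\le\sum_{a\notin G}q(a)u(a)\le j(\eta+1)B/\gamma.
$$

With these two bounds in place of (2) and (3), the argument of Section 4 yields, for fixed $c$,

$$
R(T)=O\big((K+j\eta)\sqrt{BTL}\big)
$$

with probability at least $1-\delta$. Since $j\le K$, the bound (1) holds for fixed $H$ with any admissible number of exploratory arms.
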